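# The slow modes of the trap model on random regular graphs are extended

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bouchaud trap model on a sparse network is a simple description of glassy relaxation. Numerical solutions of its cavity equations have indicated that the slowest modes stay localised in the thermodynamic limit. We prove that they do not. We consider regular networks of any connectivity $c\ge3$, with independent exponential trap depths, at any temperature $T>0$. On the infinite tree the spectrum is purely absolutely continuous in an interval of relaxation rates adjacent to zero. On a random regular graph with $N$ nodes, a typical mode of small rate $r$ occupies $Ne^{-(1+o(1))\ell(r)}$ nodes, or at most a power of $1/r$ nodes if that is larger. The function $\ell$ is explicit, and the estimate holds as $r\to0$ uniformly in $N$. Finite networks therefore have a sharp localisation threshold. It tends to zero as $(\ln N)^{-2/T}$ for $T\le2$ and as $\ln\ln N/\ln N$ for $T>2$, with prefactors that we determine.

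## 1 Introduction

A glass relaxes by thermally activated jumps between the minima of its energy landscape. The trap model [1, 2] keeps only the depths of these minima and the network of allowed jumps. Its long-time behaviour is carried by the eigenvectors of the master operator with small relaxation rate. On the complete graph these are known explicitly [3], and they are localised.

Margiotta, Kühn and Sollich [4] studied sparse networks by population dynamics. They concluded that a mobility edge separates extended modes from a tail of localised slow modes, and this picture underlies later work [5, 6]. Their edge moved towards zero as the population grew, and they extrapolated it to a nonzero limit with a power law. They also speculated that the modes just above it live on extensively many clusters of nodes.

The rigorous theory of localisation on trees concerns mainly the Anderson model [7]. For weak unbounded disorder and degree $c$, energies $|E|>c$ are localised [8] and energies $|E|<c$ are extended [9, 10], leaving aside a window around $|E|=c$. Mobility edges are known to exist at large degree [11], and have been transferred to random regular graphs using energy windows that shrink after $N\to\infty$ [13]. At weak disorder, quantum ergodicity [12] and GOE statistics [14] have been obtained inside the clean band. These results do not decide our problem. The slow modes correspond to $E=c$ exactly, because probability is conserved, and the effective disorder is heavy-tailed and vanishes with the rate.

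In this work we show that on regular networks the sufficiently slow modes are extended at every temperature. We also compute, to leading exponential order, the fraction of the network that they occupy. Its inverse $e^{\ell(r)}$ plays the role of the correlation volume of the physics literature [6, 15]. It grows so quickly as $r\to0$ that every finite network shows an edge, which drifts to zero only logarithmically in $N$.

The mechanism is the resonant delocalisation of Aizenman and Warzel [9], in a marginal regime similar to that of Levitov [20]. We borrow the Cauchy projection and the propagation of inverse-square tails from Drogin and Smart [10]. Edge resampling and the use of the Ward identity to close cavity equations follow [16, 17]. The new ingredients are a scale-invariant decoupling of cavity fields near the level spacing, a sum rule along paths that replaces the second moment method of [9], and the sharp solution of the resulting counting problem for resonances.

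Section 2 states the results. Section 3 sets up the cavity method on finite networks, section 4 estimates the level width of a node, and section 5 proves the theorems. Section 6 lists open questions. The technical lemmas are proved in the appendices.

## 2 Problem set-up and results

Fix $c\ge3$ and $T>0$, and put $K=c-1$. Let $\mathbf A$ be the adjacency matrix of a uniformly random simple $c$-regular graph on $N$ nodes, or of the infinite $c$-regular tree. The waiting times $\tau_x$ are independent, with density $T\tau^{-T-1}$ on $[1,\infty)$. Up to its sign, the symmetrised master operator of [4] is

$$\mathcal L=\tau^{-1/2}(1-\mathbf A/c)\,\tau^{-1/2}.$$

On the finite graph it has relaxation rates $r_\alpha$ and orthonormal eigenvectors $v_\alpha$, with inverse participation ratios $I_2(v_\alpha)=\sum_xv_{\alpha,x}^4$. We write $\rho_x$ for the spectral measure at node $x$.

**Theorem 1.** *There is $r_0=r_0(c,T)>0$ such that on the tree, almost surely, the spectrum of $\mathcal L$ in $(0,r_0)$ is purely absolutely continuous, and every $\rho_x$ has positive density almost everywhere there. On the random regular graph, for every $r<r_0$,*

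$$\lim_{N\to\infty}\frac1N\,\mathbb E\sum_{r_\alpha\le r}I_2(v_\alpha)=0 .$$

To describe the eigenvectors, define

$$\kappa=\frac{(K+1)T}{K\ln K}\Big(\frac{Kr}{K-1}\Big)^T,\qquad m=\frac{\mathbb E\min(cr\tau,1)}{2(K-1)\ln K},\qquad \ell(r)=\int_0^\infty\frac{du}{\kappa+2mu+u^2}.\tag{1}$$

Given $\epsilon,B>0$, call a pair $(\alpha,x)$ *typical* if

$$Ne^{-(1+\epsilon)\ell(r_\alpha)}\ \le\ v_{\alpha,x}^{-2}\ \le\ \max\big\{r_\alpha^{-B},\,Ne^{-(1-\epsilon)\ell(r_\alpha)}\big\}.\tag{2}$$

**Theorem 2.** *For all $\epsilon,A>0$ there are $B,r_1>0$ such that, for all $r\le r_1$ and all $N$,*

$$\mathbb E\sum_{0<r_\alpha\le r}\ \sum_{x:\,(\alpha,x)\text{ not typical}}v_{\alpha,x}^2\ \le\ Nr^A .$$

The expected number of rates in $[0,r]$ is at least $N(r/2)^T$, because $\mathcal L\le r$ on vectors supported where $\tau_x\ge2/r$. For $A>T$ and $Nr^T\gg1$, most slow modes therefore have almost all their weight on entries satisfying (2). At a fixed small rate these entries are spread over a positive fraction of the network.

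For small rates bounded below by a negative power of $\ln N$, (2) gives the fractal dimension $\max\{0,1-\ell(r)/\ln N\}+o(1)$. The finite size edge $r_N$ is thus the solution of $\ell(r_N)=\ln N$. Evaluating (1) gives

$$r_N\sim\frac{K-1}K\Big(\frac{\pi^2K\ln K}{4(K+1)T\ln^2N}\Big)^{1/T}\qquad(T<2),$$

$$r_N\sim\frac{(K-1)(T-1)(T-2)\ln K}{(K+1)T}\,\frac{\ln\ln N}{\ln N}\qquad(T>2).$$

For $T=2$ the product $r\ell(r)$ has a finite positive limit, and $r_N\ln N$ has the same limit.

### 2.1 The width of a node

At a given rate $r$ put $V_x=cr\tau_x$, and let $f$ be its density. Both the supremum and the total variation of $f$ are $O(1/r)$. For $\eta>0$ define

$$G=(c-\mathbf A-V-i\eta)^{-1},\quad Y_x=\operatorname{Im}G_{xx},\quad \hat Y_x=Y_x+\eta,\quad \Lambda_x=-\operatorname{Im}(1/G_{xx}).$$

The *width* $\Lambda_x$ does not depend on $\tau_x$. The Ward identity reads $\sum_y|G_{xy}|^2=Y_x/\eta$. Whenever $V_x,V_y$ are conditionally independent with densities $O(1/r)$, we have

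$$\mathbb EY_x\le C/r,\qquad \mathbb P(|G_{xy}|>R)\le C/(rR).\tag{3}$$

For $x=y$, integrate over $V_x$. For $x\ne y$, use $G_{xy}^2=G_{yy}(G_{xx}-G^{(y)}_{xx})$, where $G^{(y)}$ has node $y$ removed.

We work along sequences with $r\to0$. A quantity is *polynomial* if it is $O(r^{-A})$ for some $A$, and *negligible* if it is $O(r^A)$ for every $A$. The symbols $\Pi$ and $\mathfrak e$ denote such quantities and may change from line to line. Constants $C$ depend on $c,T$ only, unless a subscript indicates otherwise. We put

$$\delta=r^T,\qquad w_*=K-1/K.$$

By (1), $\ell$ lies between two positive powers of $1/r$, while $\delta\ell\to0$ and $m\ell=O(\ln(1/r))$.

It suffices to work in the configuration model, since it is simple with probability bounded away from zero [21]. Throughout sections 3 and 4, $\epsilon\in(0,1/4)$ is fixed, and both $\eta$ and $1/(N\eta)$ are negligible.

**Proposition 3.**

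*(a) The probability that $\Lambda_x<e^{-(1+\epsilon)\ell}$ is negligible.*

*(b) If $\eta\ge e^{-(1-\epsilon)\ell}$, there is an event $\Omega_x$, independent of $\tau_x$ and of probability $1-\mathfrak e$, such that $\mathbb E[\sqrt{\Lambda_x};\Omega_x]\le\Pi\sqrt\eta$.*

The picture behind this is as follows. For $V=0$ the cavity field is $1/K$, and a trap is resonant if $V\approx w_*$. Traps at distance $n$ have a coupling of order $K^{-n}$, and a trap has of order $K^n$ possible partners at that distance. The two factors cancel. Delocalisation is then decided by the density of resonant traps, which gives $\kappa$, and the mean effect of shallow traps, which gives $m$.

## 3 The cavity method on finite networks

### 3.1 Networks with stubs

A *network* $\mathcal G$ has $n$ nodes, each with a potential and $c$ half-edges. An ordered list of $k$ half-edges, the *stubs*, is left free, and the others are matched. We define $G$ as above, keeping $c$ on the diagonal, and identify a stub with its node.

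The law $\mathbb P_{n,k}$ chooses the stubs and the matching uniformly, with independent potentials. Its stubs are exchangeable. Unless stated otherwise, $|n-N|$ and $k$ are polynomial. We use two operations.

* *Opening* $M$ edges. Cut $M$ distinct uniformly chosen oriented edges, and resample the potentials at their endpoints conditionally on their integer parts. This maps $\mathbb P_{n,k}$ to $\mathbb P_{n,k+2M}$. The first half-edge of each cut edge is called a *fresh* stub.
* *Attaching* a tree of new nodes, with new potentials, to prescribed stubs. The result has law $\mathbb P_{n',k'}$ with a uniformly explored copy of the tree, conditioned on its nodes being distinct, spanning no other edge and carrying no other stub. This is the Markov property of the configuration model. For trees of polynomial size the condition has probability $1-\Pi/N$.

Let $\nu_{\mathcal G}$ be the law, given $\mathcal G$, of the diagonal entry of $G$ at the fresh stub when one edge is opened. Let $d$ be the Prokhorov distance. Write $\varepsilon_M$ for a bound of the form $(M/r)^C(N\eta)^{-1/C}$.

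**Lemma 4.** *Let $0<\eta\le1$, $n\asymp N$ and $k\le\sqrt N$. Open $M$ edges of $\mathcal G$ to obtain $\tilde G$. Conditionally on $\mathcal G$, for any nodes $x,y$:*

1. *$\mathbb E\big|\sqrt{\tilde Y_x}-\sqrt{Y_x}\big|^2\le\varepsilon_MY_x$. This remains true if up to $M$ new nodes are attached to the fresh stubs.*
2. *With probability $1-\varepsilon_M$, we have $|\tilde G_{xy}-G_{xy}|^2\le\varepsilon_MY_xY_y$, and $|\tilde G_{xs}|^2\le\varepsilon_MY_x$ for all fresh stubs $s$.*
3. *The block of $\tilde G$ on the fresh stubs is within Prokhorov distance $\varepsilon_M$ of a diagonal matrix with independent entries of law $\nu_{\mathcal G}$.*
4. *Changing one potential of $\mathcal G$, or adding or deleting one edge or isolated node, changes $\nu_{\mathcal G}$ by at most $\varepsilon_1$.*

### 3.2 The distribution of cavity fields

The *Cauchy projection* $\bar\nu$ of a law $\nu$ on the upper half-plane is the law of $\operatorname{Re}\zeta+\xi\operatorname{Im}\zeta$, where $\zeta\sim\nu$ and $\xi$ is an independent standard Cauchy variable. It commutes with independent sums and with automorphisms of the half-plane [10, Lemma 3.3].

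For a real law $\mu$ and independent $X_i\sim\mu$, put

$$W=V+\sum_{i=2}^K(X_i-1/K),$$

and let $f_W$ be its density. Fix $a>0$, small in terms of $\epsilon$. We call $\mu$ *regular* if the following hold, with the constants supplied by appendix A.

* **(R1)** $\mathbb P(|W|>a)+\mathbb E[W_-;|W|\le a]\le C_a\delta$, and $\mathbb E[W;|W|\le a]=(1+O(a))\,2w_*m\ln K+O(C_a\delta)$.
* **(R2)** $f_W(w)\le C_a\delta/w$ for $w\ge a$.
* **(R3)** $f_W(w)=(1+O(\sqrt a))\,\kappa\ln K/w_*$ for $|w-w_*|\le\sqrt a$.
* **(R4)** $\mu(I)\le C|I|^{1/C}/r$ for every interval $I$.

Under (R4), Prokhorov closeness to $\mu$ implies closeness of distribution functions. Since $f$ has bounded variation, we obtain a fact that is used repeatedly:

**(S)** Replacing the law of the $X_i$ by laws within distance $\theta$ of $\mu$ changes the density of $V+\sum X_i$ by at most $r^{-C}\theta^{1/C}$, uniformly.

Let $\mathsf d(\mathcal G)$ be the distance from $\bar\nu_{\mathcal G}$ to the set of regular laws.

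**Lemma 5.** *Under $\mathbb P_{n,k}$, we have $\mathsf d(\mathcal G)\le\varepsilon_1$ with probability at least $1-\varepsilon_1$.*

Choose a negligible $\mathfrak e_0$ that bounds both this error and the change of $\mathsf d$ in Lemma 4(4). Put

$$\chi(\mathcal G)=\exp(-\mathsf d(\mathcal G)/\sqrt{\mathfrak e_0}).$$

Then $\chi\ge1/2$ with probability $1-\mathfrak e$. Polynomially many elementary modifications change $\chi$ by a factor $1+\mathfrak e$, deterministically.

### 3.3 Decoupling

Off-diagonal entries have to be small relative to the imaginary parts, which may themselves be of order $\eta$.

**Lemma 6.** *Let $k\ge2$, and let $\mathsf w=1$ or $\mathsf w=\chi\,\hat Y_1^{1/2}$. Under $\mathbb P_{n,k}$,*

$$\mathbb E\Big[\mathsf w\min\Big(1,\frac{|G_{12}|^2}{\hat Y_1\hat Y_2}\Big)\Big]\le\mathfrak e\,\mathbb E\mathsf w .$$

Call a set of stubs *decoupled* if $|G_{st}|^2\le\mathfrak e\hat Y_s\hat Y_t$ for all its distinct members. By Lemma 6, the stubs of $\mathbb P_{n,k}$ are decoupled with probability $1-\mathfrak e$.

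**Lemma 7.** *Attach a tree of polynomial size, with any potentials, to part of a decoupled set. At its nodes the diagonal entries are those given by the tree recursion with inputs $G_{ss}$, up to $\mathfrak e$ times their imaginary parts. At each unused stub $s$ of the set, $G_{ss}$ changes by at most $\mathfrak e\hat Y_s$.*

## 4 Finite connectivity and finite temperature

### 4.1 Chains of traps

The function $\ell$ enters through two estimates for a single path, proved in appendix C. For $\zeta$ in the upper half-plane write $\hat y=\operatorname{Im}\zeta+\eta$. Put

$$g(\zeta)=\frac1{K+1/K-W-i\eta-\zeta},\qquad \mathcal T_\mu F(\zeta)=K\,\mathbb E\big[|g'(\zeta)|F(g(\zeta))\big],\qquad F_\mu=\sum_{n\ge0}\mathcal T_\mu^n\,\hat y^{-1/2}.$$

**Lemma 8.** *If $\eta\ge e^{-(1-\epsilon)\ell}$, then $F_\mu\le\Pi\hat y^{-1/2}$, uniformly in regular $\mu$.*

**Lemma 9.** *Let $0<q\le e^{-(1+\epsilon)\ell}$, and consider the chain*

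$$\zeta_j=1/(K+1/K-W_j-i\eta_j-\zeta_{j-1}),\qquad |\zeta_0|\le1/K,\quad q/\Pi\le\operatorname{Im}\zeta_0\le Cq .$$

*The steps $(W_j,\eta_j)$ are independent and may kill the chain. On survival, $0<\eta_j\le cq$, and $W_j$ has a sub-probability density uniformly within $\delta^2$ of the $f_W$ of a regular law. Then there are $n_1\le n_2\le C_a\ell^3$, independent of $q$ and of the laws, such that*

$$\sum_{n=n_1}^{n_2}K^{n-n_1}\,\mathbb P\big(\text{survival to }n,\ \operatorname{Im}\zeta_j\ge4q\text{ for }n_1\le j\le n\big)\ge e^{\ell}.$$

### 4.2 Lower bound on the width

We prove Proposition 3(a). Let $M$ be a large power of $1/r$, and write $\theta_M$ for bounds of the form $r^{-C}M^{-1/C}$. Starting from $\mathcal G\sim\mathbb P_{n,k}$, open enough edges to form $cn_2+c$ disjoint pools of $M$ fresh stubs. Let $q$ be the largest value of $\hat Y_s$ in the first pool. We claim that

$$\mathbb P(q\le e^{-(1+\epsilon)\ell})\le\theta_M.\tag{4}$$

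Let $\Omega$ be the event that:

* the stubs are decoupled, and all satisfy $|G_{ss}|\le M^2$;
* $\mathsf d(\mathcal G)\le\mathfrak e$, and the empirical law of each pool is within $\theta_M$ of $\nu_{\mathcal G}$;
* in each pool, at most a fraction $M^{-1/2}$ of the stubs have $\hat Y_s>q$.

By (3) and Lemmas 4–6, the first two conditions fail with probability at most $\theta_M$. So does the third, because by exchangeability a stub exceeds the maximum of the first pool with probability at most $1/M$.

Choose one stub uniformly from each pool. Attach nodes $0,1,2,\dots$ one after another, forming a path. Node $0$ is attached to the stub from the first pool and to $K-1$ other chosen stubs. Each later node is attached to the stub of its predecessor and to $K-1$ further chosen stubs.

Call step $j$ *greedy* if, just before it, the stub of node $j-1$ has strictly the largest $Y$ among the $K$ stubs about to be attached. We have the sum rule

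$$\mathbb P(\text{steps }n_1+1,\dots,n\text{ are greedy})\le2K^{-(n-n_1)}.\tag{5}$$

Indeed, given the network after step $n$, the path is a uniformly explored path from its last stub, up to a conditioning of probability at least $1/2$. The earlier networks are recovered by deleting its nodes in turn. At most one of the $K^{n-n_1}$ explorations is greedy throughout.

Now condition on the opened network, and suppose that $\Omega$ holds and $q\le e^{-(1+\epsilon)\ell}$. With probability $1/\Pi$, three things happen: the stub chosen from the first pool attains $q$, the other stubs attached to node $0$ have $\hat Y_s\le q$, and $V_0\in[3cM^2,4cM^2]$. The tree recursion then gives a field $\zeta_0$ as required in Lemma 9.

Kill the chain whenever a side stub has $\hat Y_s>q$. The surviving side stubs have negligible imaginary parts, so the law of their real parts is within $\theta_M$ of a regular law. By (S), Lemma 9 applies when $M$ is large. By Lemma 7, its $n$-th event forces steps $n_1+1,\dots,n$ to be greedy. Comparing with (5),

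$$\mathbb P(\Omega,\ q\le e^{-(1+\epsilon)\ell})\,e^\ell/\Pi\le2(n_2+1),$$

which proves (4). By exchangeability and Lemma 4(2), the same bound holds, with $2\epsilon$ in place of $\epsilon$, for any $M$ stubs of $\mathbb P_{n,k}$.

Finally, delete from the configuration model a ball around $x$ of radius $O(\ln M)$ that leaves at least $M$ stubs. By Lemmas 6 and 7, $\Lambda_x$ is given by the tree recursion up to a factor $1+\mathfrak e$. By (3), outside probability $\theta_M$ all potentials and cavity fields in the ball are polynomially bounded. The recursion then bounds the moduli of the fields below by $1/\Pi$.

Following the path to the stub with the largest $\hat Y_s$, we obtain

$$\Lambda_x\ge\max_s\hat Y_s\,\Pi^{-O(\ln M)}=\max_s\hat Y_s\,e^{-o(\ell)}.$$

Since $M$ and $\epsilon$ were arbitrary, part (a) follows. ∎

### 4.3 Upper bound on the width

We prove Proposition 3(b). Here $\ln(1/\eta)\le\ell$ is polynomial. For $\operatorname{Im}\sigma\ge0$ put $\hat y=\operatorname{Im}\sigma+\eta$ and

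$$\Phi_\mu(\sigma)=\mathbb E\big[|\zeta|^2F_\mu(\zeta)\big],\qquad \zeta=1/(c-V-i\eta-\sigma).$$

By the definition of $F_\mu$,

$$F_\mu(\sigma)=\hat y^{-1/2}+K\,\mathbb E\,\Phi_\mu(\sigma+X_2+\dots+X_K).\tag{6}$$

The function $\Phi_\mu$ has three properties.

**(P1)** $\Phi_\mu\le\Pi\hat y^{-1/2}$. By Lemma 8 its integrand is at most $\Pi\hat y^{-1/2}|\zeta|$, and $\mathbb E|\zeta|\le C\ln(1/\eta)/r$.

**(P2)** $\Phi_\mu$ is subharmonic, and $|\nabla\Phi_\mu|\le C\Phi_\mu/\hat y$. It is a positive superposition of functions $|h'|(\operatorname{Im}h+\eta)^{-1/2}$, with $h$ a Möbius map from $\{\operatorname{Im}\sigma>-\eta\}$ into the upper half-plane. Each of these has a subharmonic logarithm, whose gradient is bounded by Harnack's inequality.

**(P3)** Replacing $X_2+\dots+X_K$ in (6) by a real variable at negligible Prokhorov distance changes the expectation by at most $\mathfrak e\hat y^{-1/2}$. To see this, move a real shift $s$ of $\sigma$ onto $f$, which is Lipschitz apart from its jump at $cr$. The bound on the integrand in (P1) gives a change of at most $\Pi|s|^{1/2}\hat y^{-1/2}$, unless $|c-cr-\operatorname{Re}\sigma|\le2|s|^{1/2}$. That exception has negligible probability by (R4).

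If $\mu,\mu'$ are regular and $d(\mu,\mu')$ is negligible, (P3) gives $F_\mu\ge(1-\mathfrak e)\hat y^{-1/2}+\mathcal T_{\mu'}F_\mu$. Iterating, $F_\mu\ge(1-\mathfrak e)F_{\mu'}$.

Choose measurably, as a function of $\bar\nu_{\mathcal G}$, a regular $\mu$ within distance $\mathsf d(\mathcal G)+\mathfrak e_0$ of it. Networks with $\mathsf d>\mathfrak e_0^{1/4}$ have $\chi\le\eta^2$, and contribute at most $\Pi\sqrt\eta$ to the expectations below. On all other networks, our operations change $\chi$, $F_\mu$ and $\Phi_\mu$ by factors $1+\mathfrak e$. Under $\mathbb P_{n,k}$ define

$$\mathcal A=\mathbb E[\chi Y_1F_\mu(G_{11})],\qquad \mathcal B=\mathbb E[\chi\hat Y_1^{1/2}].$$

Then $\mathcal B-\sqrt\eta\le\mathcal A\le\Pi\mathcal B$.

Open $K-1$ edges, and call the fresh stubs $2,\dots,K$. Attach a node to the stubs $1,\dots,K$, and make its free half-edge the new stub $1$. Let $\mathcal A'$ be the value of $\mathcal A$ under $\mathbb P_{n+1,k+K-1}$, and put $\Sigma=\sum_{i,j\le K}\tilde G_{ij}$. Integration over the new potential gives

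$$\mathcal A'\le(1+\mathfrak e)\,\mathbb E[\chi(\eta+\operatorname{Im}\Sigma)\Phi_\mu(\Sigma)]+\Pi\sqrt\eta .$$

The last term also covers the conditioning event, whose complement contributes at most $\Pi/(N\sqrt\eta)$.

By (P1) and (P2), $\hat y\Phi_\mu$ is Hölder continuous in $\hat y$, with exponent $1/2$ and polynomial constant. Since $|\operatorname{Im}\tilde G_{ij}|^2\le\tilde Y_i\tilde Y_j$, Lemma 6 gives $\mathbb E[\chi|\operatorname{Im}\tilde G_{ij}|^{1/2}]\le\mathfrak e\mathcal B$ for $i\ne j$. We may therefore replace $\Sigma$ by $\Sigma'=\operatorname{Re}\Sigma+i\sum_j\tilde Y_j$. Exchangeability now yields

$$\mathcal A'\le K\,\mathbb E[\chi\tilde Y_1\Phi_\mu(\Sigma')]+\mathfrak e\mathcal B+\Pi\sqrt\eta .\tag{7}$$

Condition on $\mathcal G$. The variable $\tilde Y_1\Phi_\mu(\Sigma')$ has second moment at most $\Pi Y_1$, by (P1) and Lemma 4(1). Events of negligible probability thus contribute at most $\mathfrak e\sqrt{Y_1}$. Outside such an event, Lemma 4 gives $|\tilde G_{11}-G_{11}|\le\mathfrak eY_1$, and the off-diagonal terms of $\Sigma$ are at most $\mathfrak e(1+Y_1)$.

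Errors of size $\mathfrak eY_1$ are absorbed by the gradient bound in (P2). Subharmonicity lets us replace $\tilde G_{22},\dots,\tilde G_{KK}$ by their Cauchy projections, for an upper bound. Lemma 4(3) and (P3) then replace these by independent samples of $\mu$. By (6),

$$K\,\mathbb E[\tilde Y_1\Phi_\mu(\Sigma')\mid\mathcal G]\le Y_1\big(F_\mu(G_{11})-\hat Y_1^{-1/2}\big)+\mathfrak e\sqrt{Y_1}.$$

Inserting this in (7) gives

$$\mathcal A'\le\mathcal A-(1-\mathfrak e)\mathcal B+\Pi\sqrt\eta\le(1-1/\Pi)\mathcal A+\Pi\sqrt\eta .$$

The contraction rate depends only on the bound in Lemma 8, and initially $\mathcal A\le\Pi/\sqrt\eta$. After polynomially many steps, arranged to end at $n=N-1$, we have $\mathcal B\le\Pi\sqrt\eta$. By Lemma 4(1), $\mathcal B$ changes only by a factor $1+\mathfrak e$ when edges are opened. The bound therefore holds under $\mathbb P_{N-1,c}$.

Take $\Omega_x$ to be the event that $x$ has no loop and that $\chi\ge1/2$ after deleting $x$. As $\sqrt{\Lambda_x}\le\sum_s\hat Y_s^{1/2}$, with the sum over the $c$ resulting stubs, part (b) follows. ∎

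## 5 Extended states and finite size effects

We need a version of spectral averaging [18]. For Borel $I\subset(0,\infty)$ and $R\ge1$,

$$\mathbb E[\rho_x(I);\tau_x\ge R\mid\text{all variables except }\tau_x]\le TR^{-T}\int_I\frac{dr}r.\tag{8}$$

The Stieltjes transform of $\rho_x$ is $\tau_x/(\sigma(z)-z\tau_x)$, where $\sigma$ does not depend on $\tau_x$ and $\operatorname{Im}\sigma\le0$. Its integral against $d\tau_x/\tau_x$ over $[1,t]$ is

$$-z^{-1}\ln\frac{\sigma-zt}{\sigma-z}.$$

The imaginary part of this is at most $\pi/r+o(1)$ as $z\to r>0$, locally uniformly. Since the density of $\tau_x$ is at most $TR^{-T}/\tau_x$ on $[R,\infty)$, (8) follows.

### 5.1 The thermodynamic limit

We prove Theorem 1. At fixed $r$ and $\eta$, local convergence gives convergence in law of $\Lambda_x$ to its value on the tree. By Proposition 3(a), there is $r_0>0$ such that on the tree

$$\limsup_{\eta\to0}\mathbb P(\Lambda_x<e^{-2\ell})\le1/2\qquad(r<r_0).$$

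Otherwise we could choose $r\to0$, then $\eta$, then $N$, and contradict the proposition. By (3), $1/G_{xx}$ is tight as $\eta\to0$. Hence $Y_x=\Lambda_x|G_{xx}|^2$ does not tend to zero in probability.

Let $G^\sharp=(c-\mathbf A-(1+i\eta)V)^{-1}$. Then $c\tau_xG^\sharp_{xx}$ is the Stieltjes transform of $\rho_x$ at $r(1+i\eta)$. We have

$$G=G^\sharp+i\eta G(1-V)G^\sharp,\qquad \|VG^\sharp\delta_x\|\le1+2c\|G^\sharp\delta_x\|,\qquad \operatorname{Im}G^\sharp_{xx}\ge cr\eta\|G^\sharp\delta_x\|^2 .$$

Together these give $Y_x\le C\eta+C\operatorname{Im}G^\sharp_{xx}/r$. So $\operatorname{Im}G^\sharp_{xx}$ does not tend to zero in probability either.

For almost every $r$, the cavity fields of $G^\sharp$ almost surely have finite nonzero limits as $\eta\to0$. Such a limit is real exactly when the limits at the $K$ children are real. The probability $p$ of this therefore satisfies $p=p^K$, as in [9]. We have just excluded $p=1$ for $r<r_0$, so $p=0$.

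Thus $\operatorname{Im}\sigma(r+i0)<0$ on $(0,r_0)$, outside a null set that does not depend on $\tau_x$. This gives the positive density. The singular part of $\rho_x$ in $(0,r_0)$ is carried by that null set, and so it vanishes by (8).

Finally, $N^{-1}\mathbb E\sum_{r_\alpha\le r}I_2(v_\alpha)$ is at most the expected mass of the closed set $\{(s,s):0\le s\le r\}$ under $\rho_x\otimes\rho_x$. This tends to zero by local convergence, because the limiting measure has no atom in $[0,r]$. There is none at zero since $c-\mathbf A\ge c-2\sqrt K>0$ on the tree. ∎

### 5.2 Finite networks

We prove Theorem 2. It suffices to show that, along any sequence with $r\to0$ and $B\to\infty$, the atypical pairs with $r_\alpha\in[r,2r]$ have expected weight $\mathfrak eN$. The theorem then follows by contradiction and summation over dyadic intervals.

Cover the interval by consecutive windows of relative length $\eta$, chosen below. We write each window as $I=[r,r(1+\eta)]$ and show that its atypical weight is $\mathfrak eN\eta$. Within a window, $\ell(r_\alpha)=(1+o(1))\ell$.

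First we note that

$$\rho_x(I)\le C\eta\,\tau_xY_x.\tag{9}$$

Indeed, $\psi_\alpha=\tau^{-1/2}v_\alpha$ satisfies $(c-\mathbf A-V)\psi_\alpha=(1-r/r_\alpha)(c-\mathbf A)\psi_\alpha$. Any combination $\psi$ of the $\psi_\alpha$ with $r_\alpha\in I$ and unit coefficient vector thus obeys $\|G^{-1}\psi\|\le C\eta$. The Ward identity gives $\psi(x)^2\le C\eta Y_x$, and maximising over the coefficients gives (9).

*The first inequality in (2).* There is nothing to prove unless $N\ge e^\ell$. Take $\eta=e^{\epsilon\ell/4}/N$. By (8) and Proposition 3(a), nodes with $\Lambda_x<e^{-(1+\epsilon/2)\ell}$ or $\tau_x>e^{\epsilon\ell/8}$ carry expected weight $\mathfrak eN\eta$. At every other node, (9) and $Y_x\le1/\Lambda_x$ give

$$v_{\alpha,x}^2\le Ce^{(1+7\epsilon/8)\ell}/N .$$

*The second inequality in (2).* Let $P=\min\{(2r)^{-B/20},e^{\epsilon\ell(2r)/20}\}$, defined once for the dyadic interval. Then $1/P$ is negligible. If $N\le P^2$, the entries with $v_{\alpha,x}^2<(2r)^B$ have total weight at most $N^2(2r)^B=\mathfrak eN$. Otherwise take

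$$\eta=\max\{P/N,\,e^{-(1-\epsilon/2)\ell}\},$$

and apply Proposition 3(b) with $\epsilon/2$. Let $n_I$ be the number of rates in $I$. By (8), $\mathbb En_I\le TN\eta$.

By (8) again, we may discard the nodes with $\tau_x>P$ and those for which $\Omega_x$ fails. We may also discard the event $n_I>PN\eta$, by the argument of [19]. Resampling $\tau_x$ is a rank one change of $1-\mathbf A/c-s\tau$ for every $s$, so it changes $n_I$ by at most two. The event is therefore contained in one that is independent of $\tau_x$ and has probability $O(1/P)$.

Put $s=P^{-4}/(N\eta)$. At node $x$, the entries with $v_{\alpha,x}^2\le s$ have weight at most

$$\min\{sn_I,\rho_x(I)\}\le\sqrt{sn_I\rho_x(I)} .$$

Integration over $\tau_x$ and Proposition 3(b) give $\mathbb E[\sqrt{Y_x};\Omega_x]\le\Pi\sqrt\eta$. By (9), the remaining expected weight of such entries is at most

$$N\eta\,\Pi P\sqrt{sN\eta}=\mathfrak eN\eta .$$

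Since $1/s$ is smaller than the right side of (2), the proof is complete. ∎

## 6 Conclusions and future perspectives

On regular networks, the localised slow tail of the trap model disappears in the thermodynamic limit. The modes in it occupy a positive but extremely small fraction of the nodes. This establishes the extensivity conjectured in [4], although for the modes that were classified there as localised. The threshold $r_N$ changes form at $T=2$, where shallow traps take over from resonant ones, and not at the glass transition $T=1$.

Our $r_0$ is not explicit, and we make no claim about faster modes or about the population dynamics algorithm itself. We have not determined the geometry of the support of a mode, nor whether a mode below $r_N$ occupies a bounded number of nodes. Erdős–Rényi and scale-free networks, where the degrees add disorder that does not vanish with $r$, also remain to be treated.

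## Appendix A: The cavity equation

**Proof of Lemma 4.** Regard any new nodes as isolated nodes of $\mathcal G$. Let $S$ consist of these and the endpoints of the opened edges. Then $\tilde G=G-\tilde G\Delta G$, where $\Delta$ is supported on $S\times S$ and $\|\Delta\|\le C$.

The Ward identity gives $\mathbb E\|G_{Sx}\|^2\le CMY_x/(N\eta)$. Given $\mathcal G$ and $S$, the bounds (3) apply to $\tilde G_{SS}$. Since $\sqrt{Y_x}=\sqrt\eta\,\|G\delta_x\|$,

$$\big|\sqrt{\tilde Y_x}-\sqrt{Y_x}\big|\le C\|G_{Sx}\|\sum_{s\in S}\sqrt{\tilde Y_s},$$

which proves (1). Part (2) follows by Markov's inequality from

$$\tilde G_{Sx}=(1-\tilde G_{SS}\Delta)G_{Sx},\qquad \tilde G_{xy}-G_{xy}=-G_{xS}\Delta\tilde G_{Sy}.$$

For (3), let $\zeta_j$ be the entry at the $j$-th fresh stub when only the $j$-th edge is opened. Up to collisions, of probability $O(M^2/N)$, these are independent with law $\nu_{\mathcal G}$. Apply (2) to the opening of the other edges, using $\mathbb E\operatorname{Im}\zeta_j\le C/r$.

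For (4), the two Green functions $G,G'$ differ by a matrix of bounded rank, and hence of trace norm at most $C/\eta$. On a uniformly chosen common edge $S$, we thus have $\mathbb E\|G_{SS}-G'_{SS}\|\le C/(N\eta)$. Open this edge in both networks, and apply the bounds (3) of section 2.1 to

$$\tilde G_{SS}-\tilde G'_{SS}=(1-\tilde G_{SS}\Delta)(G_{SS}-G'_{SS})(1-\Delta\tilde G'_{SS}).\qquad∎$$

**Proof of Lemma 5.** Let $\mathcal R\nu$ be the law of $1/(c-V-i\eta-\sum_{i=1}^K\zeta_i)$, with independent $\zeta_i\sim\nu$. Write $\nu=\nu_{\mathcal G}$.

*Step 1: self-consistency.* Here $\eta\le1$ is arbitrary. Open $cM$ edges and attach $M$ nodes, each to $K$ fresh stubs. Use Lemma 4(3), the Schur complement formula and (3). Given $\mathcal G$, the $M$ new stubs and the $M$ unused fresh stubs carry independent samples of $\mathcal R\nu$ and $\nu$ respectively, up to $\varepsilon_M$.

These $2M$ stubs are exchangeable, up to an error $O(M(M+k)/N)$ in total variation. Any fixed set therefore contains the same fraction of both samples, up to this error and $O(M^{-1/2})$ in mean. Apply this to the cells of a grid of mesh $M^{-1/C}$ covering $|\zeta|\le M^{1/C}$, and take $M$ to be a small power of $N\eta$. We obtain $d(\nu,\mathcal R\nu)\le\varepsilon_1$ with probability $1-\varepsilon_1$.

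The errors are summable over the scales $2^j\eta\le1$. We assume from now on that the estimate holds at all of them.

*Step 2: the tail.* Let $\mu$ be the Cauchy projection of $\mathcal R\nu$. For $X\sim\mu$, the variable $Z=X-1/K$ has the representation

$$Z=\frac{D}{K(K-D)},\qquad D=V+\eta\xi+\sum_{i=1}^KZ_i,\tag{A1}$$

where $Z_i+1/K\sim\bar\nu$. The variable $D$ has density $O(1/r)$, and $\mathbb P(|D|>R)\le CR^{-\min(T,1)}/r$ by (3). This gives (R4). By (S), we may take the $Z_i$ to be copies of $Z$, with negligible error in densities and distribution functions. The densities of $Z$ and $D$ are related by

$$z^2p(z)=K^{-2}u^2f_D(u),\qquad u=K^2z/(1+Kz).\tag{A2}$$

Put $b=a/c$ and $s=\sup_{z\ge b}z^2p(z)$. For $z\ge b$ we have $K>u\ge K^2b/(1+Kb)$. If $D=u$, one of three cases must occur.

* $V+\eta\xi>b/100$. This contributes at most $C_a(\delta+\eta)$ to (A2).
* At least two $Z_i$ exceed $b$. This contributes at most $C_as^2$.
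* Exactly one $Z_i$ exceeds $b$, and $V+\eta\xi\le b/100$. Then $Z_i\ge u-(K-0.99)b$. The contribution is at most $K^{-1}s\,u^2/(u-(K-0.99)b)^2\le0.95s$ for small $b$.

At every scale, therefore,

$$s\le0.95s+C_a(s^2+\delta+\eta).$$

It follows that either $s\le C'_a(\delta+\eta)$ or $s\ge1/C'_a$.

Consider a scale $\eta'$ that is a small constant. As $r\to0$, every limit point of $\nu$ solves the cavity equation with $V=0$. That solution is unique [10, Lemma 3.1], and it is a point mass at $1/K+O(\eta')$. So $s=O(\eta')$, and the first alternative holds at this scale.

Moreover, $\pi p(z)$ is the imaginary part of a Herglotz function of the spectral parameter $i\eta$. Halving $\eta$ therefore at most doubles $s$. The first alternative persists to the final scale, where $s\le C_a\delta$. If $W=w\ge a$, one of its summands is at least $w/K$, which gives (R2).

*Step 3: the mean.* By Step 2, $\mathbb P(X<0)=\mathbb P(D>K)\le C_a\delta$. When $D<K$, we have $Z_-\le\min(D_-/K^2,1/K)$. Hence $m_-=\mathbb E\min(Z_-,1)$ satisfies $m_-\le m_-/K+C_a\delta$, and $m_-\le C_a\delta$.

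Outside probability $C_a\delta$, all $c$ summands of $D$ lie in $[-b,b]$. With $m_+=\mathbb E\min(Z_+,a)$ and $\bar V=\mathbb E\min(V,1)$, (A1) gives

$$m_+=(1+O(a))K^{-2}(\bar V+Km_+)+O(C_a\delta).$$

So $\bar V+(K-1)m_+=(1+O(a))(1+1/K)\bar V+O(C_a\delta)$. Since $(1+1/K)\bar V=2w_*m\ln K$, this proves (R1).

*Step 4: the resonant density.* Let $I=\{z:|z-w_*|\le2\sqrt a\}$. The map $z\mapsto u$ fixes $w_*$ and sends $I$ into $\{|u-w_*|\le\sqrt a\}$. At such $u$, the event that two summands of $D$ lie outside $[-b,b]$ contributes $O(C_a\delta^2)$ to $f_D$. Up to $o(\delta)$, therefore,

$$(1-O(\sqrt a))f(w_*)+K\inf_Ip\ \le\ f_D(u)\ \le\ (1+O(\sqrt a))f(w_*)+K\sup_Ip .$$

By (A2), $p=(1+O(\sqrt a))f(w_*)/(K(K-1))$ on $I$. The same decomposition with $K-1$ copies of $Z$ gives

$$f_W=(1+O(\sqrt a))(1+1/K)f(w_*)$$

near $w_*$. As $w_*f(w_*)=T(Kr/(K-1))^T$, this is (R3). ∎

## Appendix B: Decoupling

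**Proof of Lemma 6.** Open $M$ edges, with $M$ polynomial. Until the last paragraph, $G$ and $\mathsf w$ refer to the opened network. Call a stub $s$ *coupled* if $|G_{1s}|^2>\hat Y_1\hat Y_s/M$. For a set $S$ of $cK$ fresh stubs, we claim that

$$\mathbb E[\mathsf w;\text{ all of }S\text{ is coupled}]\le\mathfrak e\,\mathbb E\mathsf w.\tag{B1}$$

Let $R$ be a large polynomial quantity. By (3), Lemma 4(1) and Cauchy–Schwarz, the event $\|G_{SS}\|>R$ contributes at most $C(rR)^{-1/2}\mathbb E\mathsf w$. It suffices to treat its complement.

Divide $S$ into $c$ groups of size $K$. Attach a node $p_i$ to the $i$-th group, and a node $p$ to $p_1,\dots,p_c$. Let $g=(G_{1s})_{s\in S}$, and let $\gamma_i$ be the sum of $g$ over group $i$. Sums over $K$-element subsets determine $g$, so some grouping has $|\gamma_1|\ge\|g\|/C$. By exchangeability we may restrict to this event, at the cost of a constant factor.

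With probability $1/\Pi$ we have $V_{p_1}\in[R^2,2R^2]$ and $V_{p_i}\ge R^3$ for $i\ge2$. Before $p$ is attached, the Green function on the $p_i$ is then

$$Q=-V_{p_1}^{-1}e_1e_1^{\mathsf T}+O(R^{-3}).$$

Put $\beta=\gamma^{\mathsf T}Q\mathbf 1$ and $\sigma=\mathbf 1^{\mathsf T}Q\mathbf 1$. We have $|\beta|\ge\|g\|/(CR^2)$, $|\sigma|\le C/R^2$ and $\eta+\operatorname{Im}\sigma\le C\max_S\hat Y_s$. In the final network,

$$G'_{11}=G_{11}+\gamma^{\mathsf T}Q\gamma+\frac{\beta^2}{c-V_p-i\eta-\sigma},\qquad \frac{dG'_{11}}{dV_p}=(G'_{1p})^2 .$$

As $V_p$ varies, $G'_{11}$ moves on a circle in the closed upper half-plane, of radius $\varrho=|\beta|^2/(2\eta+2\operatorname{Im}\sigma)$. We have $\varrho\ge\|g\|^2/\Pi$. If all of $S$ is coupled, then also $\varrho\ge\hat Y_1/\Pi$. Hence $\varrho\le Y'_1\le\Pi\varrho$ on the upper half of the circle.

The range $V_p\in[c-1,c+1]$, where $f\ge\delta/C$, covers almost all of the circle. Also, $|G'_{1p}|^2dV_p$ is arc length. Therefore

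$$\int f(V_p)\,\mathsf w'\,\frac{|G'_{1p}|^2}{Y'_1}\,dV_p\ge\mathsf w/\Pi .$$

On the other hand, $p$ is a uniform node of a network of law $\mathbb P_{n',k'}$, up to a conditioning of probability $1-\Pi/N$. By the Ward identity, the expectation of the left side is at most $C\,\mathbb E_{n',k'}\mathsf w/(N\eta)$.

Finally, $\mathbb E_{n',k'}\mathsf w\le C\,\mathbb E\mathsf w$. On the conditioning event this is Lemma 4(1). Off it, for the nonconstant weight, use $\mathsf w\le C\eta^{-1/2}$ and $\mathbb E\mathsf w\ge\sqrt\eta/4$. This proves (B1).

A union bound over $S$ shows that, outside negligible weight, fewer than $cK$ fresh stubs are coupled. By exchangeability, $\mathbb E[\mathsf w;\text{ stub }2\text{ is coupled}]\le(C/M)\,\mathbb E\mathsf w$. Lemma 4(1, 2) transfers the resulting estimate to the network before opening. Since $M$ is an arbitrary power of $1/r$, the lemma follows. ∎

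**Proof of Lemma 7.** The Green function on the attached tree is $(J-B)^{-1}$. Here $J$ contains the diagonal inputs $G_{ss}$, and $B$ contains the off-diagonal ones.

The matrix $E=-\operatorname{Im}J$ is diagonal, and $E_u\ge\hat Y_s$ if $s$ is attached to $u$. Thus $\|E^{-1/2}BE^{-1/2}\|\le\mathfrak e$. Moreover,

$$\|E^{1/2}J^{-1}E^{1/2}\|\le1,\qquad \|E^{1/2}J^{-1}\delta_u\|^2=\operatorname{Im}J^{-1}_{uu}.$$

The Neumann series gives the first assertion. At an unused stub $s$, the change is $b^{\mathsf T}(J-B)^{-1}b$, with $\|E^{-1/2}b\|^2\le\mathfrak e\hat Y_s$. This gives the second. ∎

## Appendix C: Counting resonances

### C.1 One hop

Call a step *deep* if $W>a$, and *shallow* otherwise. A *hop* is a step $W_0$ followed by a stretch of $n\ge0$ shallow steps. Let $J$ be the $n\times n$ Jacobi matrix with diagonal entries $K+1/K-W_j-i\eta_j$ and off-diagonal entries $-1$. Put

$$S=J^{-1}_{11},\qquad S'=J^{-1}_{nn},\qquad t=1/\det J,$$

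with $S=S'=0$ and $t=1$ for $n=0$. The hop maps $\zeta$ to

$$\zeta'=S'+t^2/D,\qquad D=K+1/K-W_0-i\eta_0-S-\zeta .$$

Write $y=\operatorname{Im}\zeta$, $y'=\operatorname{Im}\zeta'$ and $\omega=\operatorname{Re}D$. Given the stretch, $\omega$ is a translate of $-W_0$.

We have $\|J^{-1}\|\le C$ and $0\le\operatorname{Im}S\le C\max\eta_j$. The last row of the inverse of the full $(n+1)$-step matrix has entries $t/D$ and $J^{-1}_{nj}+J^{-1}_{1j}t/D$. The Ward identity therefore gives

$$(y+\eta_0)|t/D|^2\le y'\le y|t/D|^2+C(1+|t/D|^2)\max\eta_j.\tag{C1}$$

Let $t_n=w_*K^{-n-1}$. For $W_j=\eta_j=0$ we have $t=t_n/(1-K^{-2n-2})$, and the diagonal entries of $J^{-1}$ are

$$\gamma_j=1/w_*-O(K^{-2\min(j,n+1-j)}).$$

Monotonicity and concavity of $\ln\det$ give

$$|t|\le t_nu,\qquad u=(1-K^{-2n-2})^{-1}\exp\Big(\frac{1+Ca}{w_*}\sum_jW_{j+}\Big).$$

If all $|W_j|\le a$ and $n\le C\ell$, they also give $|t|\ge(1-o(1))\,t_n\exp\sum_j\gamma_jW_j$.

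Call a stretch *ordinary* if $n\ge\sqrt\ell$, all $|W_j|\le a$, and $\sum|W_j|\le\sqrt\ell$. For an ordinary stretch, $S,S'=1/K+O(a)$ and $|t|=t_ne^{O(\sqrt\ell)}$. For $\sqrt\ell\le n\le C\ell$, (R1) and $\delta\ell\to0$ yield

$$\mathbb E[u;\text{shallow}]\le(1+o(1))K^{2(1+Ca)mn},\qquad \mathbb E[|t|/t_n;\text{ordinary}]\ge(1-o(1))K^{2(1-Ca)mn}.\tag{C2}$$

Here we used that, under either exponential tilt of the product measure, $\sum|W_j|$ restricted to $|W_j|\le a$ has mean $O(\ln(1/r))$. Non-ordinary stretches thus make up only a fraction $o(1)$ of the tilted measure. For every $n$ we also have $\mathbb E[u^2;\text{shallow}]\le Ce^{C(m+C_a\delta)n}$.

Call $\zeta$ *central* if $|\zeta-1/K|\le\sqrt a/2$. If $\zeta$ is central, the stretch is ordinary and $|\omega|\le\sqrt a/4$, then $W_0$ lies in the range of (R3).

### C.2 The limiting eigenfunction

Given $\kappa',m'$, let $\ell'$ be the corresponding integral in (1). Solve

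$$\phi'=m'\phi+\kappa'\psi,\qquad \psi'=-m'\psi-\phi,\qquad \phi(h_0)=0,\quad\psi(h_0)=1 .$$

The ratio $z=\phi/\psi$ satisfies $z'=\kappa'+2m'z+z^2$. Hence $\psi$ first vanishes at $h_1=h_0+\ell'$. On $[h_0,h_1]$,

$$\phi(h)=\kappa'\int_{h_0}^h\Theta(h,b)\,db,\qquad \Theta(h,b)=\int_b^{h_1}e^{m'(h+h'-2b)}\phi(h')\,dh'.\tag{C3}$$

The function $\phi$ is increasing and $\Theta$ is decreasing in $b$. Consequently $\phi'/\phi\le m'+1/(h-h_0)$. We extend $\phi$ as a constant beyond $h_1$.

### C.3 Proof of Lemma 8

Take $\kappa'=(1+\epsilon/10)\kappa$, $m'=(1+Ca)m$ and $h_0=-\epsilon\ell/4$. With $L=\ln(1/\eta)$, we have $h_1\ge L+\epsilon\ell/4$. Put $\phi_+(h)=\phi(\max(h,0))$. Then $\phi_+'/\phi_+=o(1)$ and $\phi(h_1)\le\Pi\phi(0)$. Define

$$\Psi(\zeta)=\hat y^{-1/2}\phi_+(h)\varpi(\zeta),\qquad h=\ln(1/\hat y).$$

Here $\varpi=1$ at central points, $\varpi=C_a$ at other points with $|\zeta|\le R$, and $\varpi=C_a/R$ for $|\zeta|>R$. The constant $R$ is chosen below.

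Split $\mathcal T_\mu=\mathcal T_{\rm d}+\mathcal T_{\rm s}$ into deep and shallow steps, and let $\mathcal Q=\sum_n\mathcal T_{\rm s}^n$. We show that

$$\mathcal T_{\rm d}\mathcal Q\Psi\le(1-\epsilon/20)\Psi.\tag{C4}$$

Suppose first that $\hat y\le1$. Put

$$\theta=\min\{1,\max(|\omega|,\hat y)\}\le|D|,\qquad b=\ln(\theta/\hat y)\in[0,h],$$

$$h'=\ln\frac{\theta^2}{\hat yt_n^2}=2b-h+2n\ln K+O(1).$$

The derivative of the hop has modulus $\tilde y/\hat y$, where $\tilde y=\hat y|t/D|^2\le u^2e^{-h'}$. By (C1), $y'\ge\tilde y$. The function $\min(\tilde y^{1/2},\tilde y\eta^{-1/2})\,\phi_+(\ln(1/\tilde y))$ is increasing in $\tilde y$. Therefore

$$\hat y^{1/2}\,\mathcal T_{\rm d}\mathcal Q\Psi(\zeta)\le\sum_{n\ge0}w_*\,\mathbb E\Big[\frac u\theta\min\big(1,ue^{(L-h')/2}\big)\phi_+(h')\varpi(\zeta')\Big].\tag{C5}$$

By the same monotonicity, $\theta$ may be replaced here by any lower bound that is at least $\hat y$. For $\hat y>1$ we have $\tilde y\le|t|^2$, and (C5) holds with $\theta=1$ and $h=b=0$.

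Fix $b$, and sum over $n$ without the factor $1/\theta$. Put $\Theta_0=w_*\Theta(h,b)/(2\ln K)$. By (C2) and the monotonicity of the integrand of $\Theta$, we have the following.

* The terms with $b\le h'\le h_1$ sum to at most $(1+o(1))\Theta_0$, apart from the factor $\varpi(\zeta')$.
* Each term with $h'\le L+\epsilon\ell/8$ is at most $C_\epsilon\Theta_0/\ell$, apart from that factor. In particular, the terms with $h'<b$ sum to at most $C_\epsilon\Theta_0$.
* The terms with $h'>h_1$ sum to at most $\Pi e^{-\epsilon\ell/8}\Theta_0$, by the bound on $\mathbb Eu^2$.
* Non-ordinary stretches, and terms with $|h'-b|\le\ell^{3/4}$, contribute $o(\Theta_0)$.

Consider the range $\hat y<|\omega|<\sqrt a/4$. There $|D|\asymp|\omega|=\theta$, and $d\omega/\theta=db$ for each sign of $\omega$. For ordinary stretches,

$$|\zeta'-S'|=e^{b-h'+O(\sqrt\ell)}.$$

So $\varpi(\zeta')=1$ if $h'>b+\ell^{3/4}$, and $\varpi(\zeta')=C_a/R$ if $h'<b-\ell^{3/4}$.

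By (R2) and (R3), the density of $\omega$ is at most $(1+C\sqrt a)\varpi(\zeta)\kappa\ln K/w_*$ for ordinary stretches. It is at most $C_a\delta$ for all stretches. By (C3), this range contributes at most

$$\big[(1+C\sqrt a)(1+C_\epsilon C_a/R)\,\varpi(\zeta)\,\kappa/\kappa'+o(1)\big]\,\phi_+(h).$$

The range $|\omega|\le\hat y\le1$ has probability at most $C_a\delta\hat y$. On the remaining range, $\theta\ge\sqrt a/4$ and the probability is at most $C_a\delta$. Together they contribute $O(\delta\,\Theta(h,0))=O(\phi_+(h)/\ell)$, by (C3). Choosing $a$ small and then $R$ large proves (C4).

The same estimate for a shallow first step, whose density is $O(1/r)$, gives $\mathcal Q\Psi\le\Pi\Psi$. Hence

$$\sum_n\mathcal T_\mu^n\Psi=\mathcal Q\sum_j(\mathcal T_{\rm d}\mathcal Q)^j\Psi\le\Pi\Psi .$$

Since $\Psi/\phi(0)$ is comparable to $\hat y^{-1/2}$ up to polynomial factors, the lemma follows. ∎

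### C.4 Proof of Lemma 9

Perturbing the density by $\delta^2$ affects neither (R3) nor (C2). Take $\kappa'=(1-\epsilon/10)\kappa$, $m'=(1-Ca)m$ and $h_0=\epsilon\ell/4$. Then $\ell\le h_1\le(1+\epsilon/2)\ell$. Put

$$\lambda=\ell^{3/4},\qquad h(\zeta)=(1+\epsilon)\ell+\ln(q/y).$$

Note that $y\le e^{-h}$. Call $\zeta$ *admissible* if it is central and $h_0\le h\le h_1+3\lambda$. Admissible points have $y\ge qe^{\epsilon\ell/3}$. Define $\Psi(\zeta)=\sqrt y\,\phi(h)$.

From an admissible point, allow the hops with an ordinary stretch such that

$$|\omega|=e^{b-\lambda-h},\quad b\in[h_0,\min(h,h_1)],\qquad h'':=h+2\ln(|\omega|/t_n)\in[b+\lambda,h_1+2\lambda].$$

For these hops $\sqrt\ell\le n\le C\ell$, and the first step is deep. Also $|\operatorname{Im}D|\le Cy\ll|\omega|$, so $|D|=(1+o(1))|\omega|$. By (C1), $|h(\zeta')-h''|\le\lambda/2$. Moreover $|t^2/D|\le e^{-\lambda}$. Thus $\zeta'$ is admissible.

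The imaginary part also stays large during the hop. Let $t^{(j)}$ and $D^{(j)}$ refer to the first $j$ shallow steps. The Schur complement formula gives $|D^{(j)}-D|\le C|t^{(j)}|^2$, while $|t|/C\le|t^{(j)}|\le C$. By (C1), every intermediate imaginary part is at least

$$\min(y,\,y|t/D|^2)/C\ge4q .$$

Now use $\sqrt{y'}\ge\sqrt y\,|t/D|$, (R3) and (C2). The values of $h''$ have spacing $2\ln K$. If $h'\le h''-\lambda$, then $2n\ln K\ge h+h'-2b$ and $\phi(h(\zeta'))\ge\phi(h')$. Comparing the sum over $n$ with the integral in (C3) gives

$$\sum_nK^{n+1}\,\mathbb E[\Psi(\zeta');\text{allowed hop}]\ge(1-C\sqrt a)\frac\kappa{\kappa'}\Psi(\zeta)\ge(1+\epsilon/20)\Psi(\zeta).\tag{C6}$$

It remains to reach an admissible point from $\zeta_0$. A bounded number of steps with $|W|\le a$ makes the field central, with $q/\Pi\le y\le Cq$. Follow these by an ordinary hop with $|\omega|\in[e^{-\ell},2e^{-\ell}]$ and $t_n^2\asymp e^{-3\ell/2}$.

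By (C1), the result is central and has $h=(1/2+\epsilon)\ell+o(\ell)$. It is therefore admissible, with $\Psi\ge e^{-C\ell}\sup\Psi$, the supremum being over admissible points. This stage has a fixed length $n_1=O(\ell)$ and probability at least $e^{-C\ell}$.

Iterate (C6) $\lceil\ell^2\rceil$ times. Different sequences of hop lengths with the same total give disjoint events, because the deep steps mark the beginnings of the hops. The sum in the lemma is therefore at least

$$e^{-C\ell}(1+\epsilon/20)^{\ell^2}\ge e^\ell .\qquad∎$$

## References

1. J.-P. Bouchaud, *J. Phys. I France* **2** (1992) 1705.
2. C. Monthus and J.-P. Bouchaud, *J. Phys. A* **29** (1996) 3847.
3. A. Bovier and A. Faggionato, *Ann. Appl. Probab.* **15** (2005) 1997.
4. R. G. Margiotta, R. Kühn and P. Sollich, Spectral properties of the trap model on sparse networks, arXiv:1802.10144.
5. R. G. Margiotta, R. Kühn and P. Sollich, Glassy dynamics on networks: local spectra and return probabilities, arXiv:1906.07434.
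6. D. Tapias and P. Sollich, Localization properties of the sparse Barrat–Mézard trap model, arXiv:2201.03012.
7. R. Abou-Chacra, P. W. Anderson and D. J. Thouless, *J. Phys. C* **6** (1973) 1734.
8. M. Aizenman, *Rev. Math. Phys.* **6** (1994) 1163.
9. M. Aizenman and S. Warzel, Resonant delocalization for random Schrödinger operators on tree graphs, *J. Eur. Math. Soc.* **15** (2013) 1167.
10. R. Drogin and C. K. Smart, The regular tree Anderson model at low disorder, arXiv:2511.10564.
11. A. Aggarwal and P. Lopatto, Mobility edge for the Anderson model on the Bethe lattice, arXiv:2503.08949.
12. N. Anantharaman and M. Sabri, *Ann. of Math.* **189** (2019) 753.
13. S. Liu and P. Lopatto, Mobility edge for the Anderson model on random regular graphs, arXiv:2603.14230.
14. OpenAI, Fixed-energy universality for weak Anderson disorder on random regular graphs, preprint (2026), github.com/openai/math.
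15. K. S. Tikhonov and A. D. Mirlin, Critical behavior at the localization transition on random regular graphs, arXiv:1903.07877.
16. R. Bauerschmidt, J. Huang and H.-T. Yau, *Commun. Math. Phys.* **369** (2019) 523.
17. C. Bordenave and A. Guionnet, *Probab. Theory Relat. Fields* **157** (2013) 885.
18. B. Simon and T. Wolff, *Commun. Pure Appl. Math.* **39** (1986) 75.
19. J.-M. Combes, F. Germinet and A. Klein, *J. Stat. Phys.* **135** (2009) 201.
20. L. S. Levitov, *Phys. Rev. Lett.* **64** (1990) 547.
21. N. C. Wormald, Models of random regular graphs, in *Surveys in Combinatorics*, Cambridge University Press (1999).
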